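# Filtering with the Crowd in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the CrowdScreen model, an item is classified from at most $m$ independent noisy binary answers, with a known prior and known error rates in $(0,1/2)$. The objective is to ask as few questions as possible on average, subject to a bound on the probability of error. Groz, Levin, Meilijson and Milo compute an optimal probabilistic strategy with $O(m^4)$ arithmetic operations. We compute one, exactly and deterministically, with $O(m\log^7 m)$ arithmetic operations, whatever the other parameters. This is asymptotically less than the number of points in the grid on which strategies are defined. The main ingredient is a recursive parametric search that finds the exact Lagrange multiplier of the error constraint. We also refute the conjecture that optimal deterministic strategies are ladder-shaped: on an explicit instance, the unique optimum has a hole.

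**Keywords and phrases** Crowdsourcing, filtering, sequential tests, parametric search, ladder strategies.

## 1 Introduction

### Filtering under a Budget

Suppose that we ask a crowd to screen abstracts for a literature review. Half of the abstracts are relevant. Workers overlook a relevant abstract only once in 15 times, but they also approve an irrelevant one 7 times in 15. A single answer is of little use, so each abstract must be shown to several workers. Some abstracts are settled after a few answers, while others remain doubtful until the budget runs out. When should we stop asking, if the overall error must stay below a given threshold?

### The CrowdScreen Framework

Parameswaran et al. [11] formalize this question on a grid whose points record the numbers of negative and positive answers. A strategy specifies the probability of stopping at each point. For a budget of $m$ questions, they obtain an optimal probabilistic strategy from a linear program with $\Theta(m^2)$ variables. Groz et al. [7, Propositions 4.2 and 5.2] replace this program with the greedy algorithm `shrinkp`. It takes $O(m^4)$ operations and randomizes at a single point. We know of no better published bound for the exact problem.

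For deterministic strategies, both papers search among *ladder strategies*, which continue between two monotone staircases. This restriction rests on a conjecture, made in [11] and adopted in [7, Section 2.3], that optimal strategies always have this shape.

Any method that visits the whole grid needs quadratic time, whereas two staircases can be described by $O(m)$ integers. *We show that the exact optimum can be computed in time close to the size of this description.*

### Contributions

Throughout, the prior $s$ lies in $(0,1)$, the error rates $e_0,e_1$ lie in $(0,1/2)$, and $\tau$ is the error threshold. Our main result is the following.

▶ **Theorem 1.** *There is a deterministic algorithm that, given $s,e_0,e_1,\tau$ and $m$, either reports correctly that no strategy is feasible or returns an optimal probabilistic strategy. The strategy is returned as a ladder with at most one probabilistic point. The algorithm uses $O(m\log^7 m)$ arithmetic operations and comparisons, with an absolute implied constant. If $s,e_0,e_1,\tau$ are rationals of at most $b$ bits, it can be implemented with $m^2b\cdot\mathrm{polylog}(mb)$ bit operations.*

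We begin, in Section 3, by replacing the error constraint with a price per question. For a *given* price, the convolution technique that Ahmad et al. [1] developed for option pricing can be adapted to find the best strategy in near-linear time.

The difficulty is to find the right price exactly. The number of bisection steps depends on how close the prices at which the strategy changes are to each other. Megiddo's parametric search [9] avoids this dependence, but it pays one evaluation for each of $\Theta(m)$ successive decisions, so it remains quadratic. In Section 5 we give a search whose overhead is only polylogarithmic.

We also decide the ladder conjecture. It holds for probabilistic strategies (Proposition 11), as the classical theory of sequential tests suggests. It fails for the deterministic strategies to which ladder enumeration is applied (Section 4).

▶ **Theorem 2.** *Let $s=1/2$, $e_0=7/15$, $e_1=1/15$ and $m=121$. For every $\tau$ in some interval of positive length, the optimal deterministic strategy is unique up to unreachable points, and it is not a ladder strategy.*

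The proof of Theorem 2 and the bit complexity analysis are in Appendix A. Our results are theoretical, and we report no experiments.

## 2 Preliminaries

### 2.1 Definitions

We use the model of [7, 11]. An item has an unknown value $V\in\{0,1\}$, with $\Pr(V=1)=s$. Given $V=i$, answers are independent and each is wrong with probability $e_i$.

#### Strategies

After $x$ negative and $y$ positive answers we are at the point $p=(x,y)$, whose *level* is $x+y$. Its *successors* are $p^-=(x+1,y)$ and $p^+=(x,y+1)$. The origin is denoted by $o$. Let

$$S_0(p)=(1-s)(1-e_0)^xe_0^y,\qquad S_1(p)=s\,e_1^x(1-e_1)^y,$$

and put $S=S_0+S_1$, $M=\min(S_0,S_1)$ and $\rho=S_1/S_0$. Then

$$S_i(p)=S_i(p^-)+S_i(p^+),\qquad \rho(p^-)<\rho(p)<\rho(p^+).$$

A point is *accepting* if $\rho>1$ and *rejecting* otherwise. On stopping, we answer `Pass` at accepting points and `Fail` at rejecting ones, which minimizes the error.

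A *strategy* assigns a stopping probability $P_{stop}(p)$ to each point, with $P_{stop}=1$ on level $m$. A point is *probabilistic* if $0<P_{stop}(p)<1$. A strategy without such points is *deterministic*.

Let $Path(p)$ be the number of paths from $o$ to $p$, each weighted by the probability of not stopping before $p$. The point $p$ is *reachable* if $Path(p)>0$. Put $tPath=P_{stop}\cdot Path$ and $cPath=Path-tPath$. The expected number of questions and the error are

$$C=\sum_p cPath(p)S(p),\qquad E=\sum_p tPath(p)M(p).$$

#### The Problem

A strategy is *feasible* if $E\le\tau$, and *optimal* if it minimizes $C$ among feasible strategies. An optimal deterministic strategy minimizes $C$ among feasible deterministic ones.

We count arithmetic operations and comparisons at unit cost, except in the bit complexity analysis. We use the fact that polynomials of degree $n$ can be multiplied with $O(n\log n\log\log n)$ ring operations [4].

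### 2.2 General Framework

For $p\ne o$, the value $Path(p)$ is the sum of $cPath$ over the predecessors of $p$. Hence every function $f$ on the grid satisfies

$$f(o)=\sum_p tPath(p)f(p)+\sum_p cPath(p)\bigl(f(p)-f(p^-)-f(p^+)\bigr). \tag{1}$$

Taking $f=M$ gives

$$E=M(o)-\sum_p cPath(p)\,r(p),\qquad r(p)=M(p)-M(p^-)-M(p^+)\ge0. \tag{2}$$

Thus continuing at more points never increases the error. The least possible error is $E_{\min}=\sum_{y=0}^m\binom my M(m-y,y)$, which takes $O(m)$ operations to compute.

If $\tau<E_{\min}$, no strategy is feasible. If $\tau\ge M(o)$, stopping at the origin is optimal. From now on we assume that the instance is *nontrivial*:

$$E_{\min}\le\tau<M(o).$$

Level $m$ then contains both accepting and rejecting points, since otherwise $E_{\min}\in\{s,1-s\}$. Let $z$ be the largest $y$ such that $(m-y,y)$ is rejecting. We have $0\le z<m$.

▶ **Example 3.** Our running example is the screening task of the introduction, with $s=1/2$, $e_0=7/15$, $e_1=1/15$ and $m=121$. Here $\rho(x,y)=2^{y-3x}$ and $z=90$.

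### 2.3 Ladders

Write $\langle t,y\rangle$ for the point $(t-y,y)$ of level $t$. To avoid boundary cases, we allow every $y\in\mathbb Z$ on the levels $0,\dots,m$, with the same formulas for $S_0$ and $S_1$. The added points are never reached from the origin.

A *labeling* marks some points of levels $0,\dots,m-1$ with `Cont`. Every other point is marked `Pass` if it is accepting and `Fail` if it is rejecting. A labeling defines a deterministic strategy.

A labeling is a *ladder* if there are integers $\ell_t\le u_t$, for $0\le t\le m$, such that:

1. the point $\langle t,y\rangle$ is labeled `Fail` for $y\le\ell_t$, `Cont` for $\ell_t<y\le u_t$, and `Pass` for $y>u_t$;
2. the differences $\ell_{t+1}-\ell_t$ and $u_{t+1}-u_t$ belong to $\{0,1\}$.

The two sequences trace the lower and upper staircases of [7, 11]. Note that $\ell_m=u_m=z$, so that $z-(m-t)\le\ell_t\le u_t\le z$.

In a ladder, a point whose two successors have the same label also has that label. By induction on $d$, we obtain the following property.

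> **Inheritance.** Suppose that $y\notin(\ell_t-d,\ell_t]\cup(u_t-d,u_t]$. Then $\langle t,y\rangle,\dots,\langle t,y+d\rangle$ all have the same label, and this label is shared by $\langle t-d,y\rangle$ and by all its descendants up to level $t$.

## 3 Strategies for a Fixed Price

We now charge a price $c\ge0$ per question and minimize $E+cC$. Sections 3.1 and 3.2 restate classical arguments [2, 3] in the form we need, with attention to ties.

### 3.1 Backward Induction

Let $F_c(p)=M(p)$ on level $m$. On the other levels, let

$$Q_c(p)=cS(p)+F_c(p^-)+F_c(p^+),\qquad F_c(p)=\min\{M(p),Q_c(p)\}.$$

A labeling is *$c$-optimal* if it continues wherever $Q_c<M$ and stops wherever $Q_c>M$. Ties may be broken arbitrarily.

▶ **Lemma 4.** *Every strategy satisfies $E+cC\ge F_c(o)$. Equality holds if and only if $F_c=M$ wherever $tPath>0$ and $F_c=Q_c$ wherever $cPath>0$.*

**Proof.** Equation (1) with $f=F_c$ gives

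$$E+cC=F_c(o)+\sum_p tPath(p)\bigl(M(p)-F_c(p)\bigr)+\sum_p cPath(p)\bigl(Q_c(p)-F_c(p)\bigr).$$

Every term of the two sums is nonnegative. ◀

▶ **Lemma 5.** *For $c>0$, every $c$-optimal labeling is a ladder. Moreover, each level contains at most two points with $Q_c=M$.*

**Proof.** Consider a decision tree that asks at least one and at most $n$ questions. Associate with it the pair $(a_0,a_1)$, where $a_i$ is its error probability plus $c$ times its expected number of questions, given $V=i$. Let $\mathcal A_n$ be the finite set of these pairs. Then $a_0,a_1\ge c>0$ and $\mathcal A_n\subseteq\mathcal A_{n+1}$. Unfolding the recursion shows that, for $p$ on level $t<m$,

$$\frac{Q_c(p)}{S_1(p)}=\min_{(a_0,a_1)\in\mathcal A_{m-t}}\Bigl(\frac{a_0}{\rho(p)}+a_1\Bigr). \tag{3}$$

The right-hand side decreases strictly with $\rho(p)$ and does not decrease with $t$. In particular, each level has at most one rejecting point with $Q_c=M$. The same argument applied to $Q_c/S_0$ covers accepting points.

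Now fix a $c$-optimal labeling and a point $p$ of level less than $m$.

*(i) If $p$ is labeled `Fail`, so is $p^-$.* We have $\rho(p^-)<\rho(p)\le1$ and $Q_c(p)\ge S_1(p)$. By (3), either $p^-$ is on level $m$ or $Q_c(p^-)>S_1(p^-)$.

*(ii) If $p^-$ and $p^+$ are labeled `Fail`, so is $p$.* We have $\rho(p)<\rho(p^+)\le1$ and $Q_c(p)=cS(p)+S_1(p)>M(p)$.

Suppose that the `Fail` points of level $t+1$ are those with $y\le\ell_{t+1}$. By (ii), the point $\langle t,y\rangle$ is labeled `Fail` for $y<\ell_{t+1}$. By (i), it is not for $y>\ell_{t+1}$. So the `Fail` points of level $t$ are those with $y\le\ell_t$, for some $\ell_t\in\{\ell_{t+1}-1,\ell_{t+1}\}$.

The argument for `Pass` is symmetric, with $p^+$ in place of $p^-$ in (i). Induction from level $m$ completes the proof. ◀

### 3.2 Critical Prices

For $p$ of level less than $m$, the function $c\mapsto Q_c(p)$ is continuous and strictly increasing, and $Q_0(p)\le M(p)<Q_1(p)$. Hence there is a unique $\kappa(p)\in[0,1)$ with $Q_{\kappa(p)}(p)=M(p)$. We call it the *critical price* of $p$.

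We define two $c$-optimal labelings:

- for $c\ge0$, the labeling $\Lambda_c$ continues where $\kappa(p)>c$, that is, where $Q_c<M$;
- for $c>0$, the labeling $\bar\Lambda_c$ continues where $\kappa(p)\ge c$, that is, where $Q_c\le M$.

By Lemma 5, a point $\langle t,y\rangle$ with a positive critical price satisfies $z-(m-t)<y\le z$. There are finitely many such points. Thus $\Lambda_0=\Lambda_\varepsilon$ for small $\varepsilon>0$, and $\Lambda_0$ is a ladder too.

▶ **Lemma 6.** *There is a critical price $c^*\in(0,1)$ such that, for all $c>0$, we have $E(\Lambda_c)\le\tau$ if and only if $c<c^*$. Moreover, $E(\bar\Lambda_{c^*})\le\tau<E(\Lambda_{c^*})$.*

**Proof.** By (2), $E(\Lambda_c)$ is a nondecreasing, right-continuous step function of $c$. It jumps only at critical prices. Lemma 4 gives $E(\Lambda_c)\le E_{\min}+cm$, so the first step has value $E_{\min}\le\tau$. Also, $E(\Lambda_1)=M(o)>\tau$.

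Take for $c^*$ the first price at which the function exceeds $\tau$. The last claim follows because $\bar\Lambda_{c^*}=\Lambda_{c^*-\varepsilon}$ for small $\varepsilon>0$. ◀

### 3.3 Evaluating Ladders Efficiently

Given a ladder, we attach to each point a polynomial of degree at most one in an indeterminate $X$, called its *form*:

$$A(p)=\begin{cases}S_1(p)&\text{if $p$ is labeled Fail},\\ S_0(p)&\text{if $p$ is labeled Pass},\\ B_p&\text{if $p$ is labeled Cont},\end{cases}\qquad B_p=X\,S(p)+A(p^-)+A(p^+).$$

Then $A(o)=E+XC$. The forms on level $t$ depend only on the labels of levels $t,\dots,m$. If the ladder is $c$-optimal, backward induction shows that $A(p)$ and $B_p$ take the values $F_c(p)$ and $Q_c(p)$ at $X=c$.

The *$R$-view* of level $t$ consists of $\ell_t$, $u_t$ and the forms $A\langle t,y\rangle$ for

$$y\in(\ell_t-R,\ell_t+R]\cup(u_t-R,u_t+R].$$

We only use radii $R\le2m$, so $|y|\le3m$. After tabulating $O(m)$ powers, we can compute each required value of $S_0$ or $S_1$ in constant time.

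The next proposition adapts the method of Ahmad et al. [1] to two boundaries and to forms. Let $\mu=\log^2m\,\log\log m$.

▶ **Proposition 7 (procedure `Advance`).** *Consider a ladder that is either given by its sequences $(\ell_t),(u_t)$, or specified as $\Lambda_c$ or $\bar\Lambda_c$ by a given price $c$. Let $1\le h\le t$ and $2h\le R\le2m$. From the $R$-view of level $t$, we can compute in $O(\mu R)$ operations the $(R-h)$-view of level $t-h$, together with $\ell_{t'}$ and $u_{t'}$ for $t-h\le t'<t$.*

**Proof.** We first reduce to the case $R=2h$. Suppose that the $h$-view of level $t-h$ is known. We have $\ell_t-h\le\ell_{t-h}\le\ell_t$, and likewise for $u$. So this view contains all positions in $(\ell_t-h,\ell_t]\cup(u_t-h,u_t]$.

Inheritance applies to every other position $y$. If the inherited label is `Fail` or `Pass`, the form is $S_1$ or $S_0$. If it is `Cont`, then

$$A\langle t-h,y\rangle=hX\,S\langle t-h,y\rangle+\sum_{j=0}^h\binom hj A\langle t,y+j\rangle. \tag{4}$$

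For $y\in(\ell_{t-h}-(R-h),\ell_{t-h}+R-h]$, the positions $y,\dots,y+h$ lie in $(\ell_t-R,\ell_t+R]$. The same holds around $u$. All the required sums (4) therefore come from four polynomial multiplications of degree $O(R)$, one for each window and each coefficient of the forms.

Now let $R=2h$. If $h=1$, only the labels of $\langle t-1,\ell_t\rangle$ and $\langle t-1,u_t\rangle$ are not inherited. We read them from the given sequences, or we obtain them by comparing $B_p(c)$ with $M(p)$. This determines $\ell_{t-1}$ and $u_{t-1}$, and the $1$-view follows from the definition of forms. All the forms needed belong to the $2$-view of level $t$.

If $h\ge2$, let $h_1=\lceil h/2\rceil$ and $h_2=\lfloor h/2\rfloor$. We advance by $h_1$ levels from radius $2h$, and then by $h_2$ levels from radius $2h-h_1\ge2h_2$. This leaves the $h$-view of level $t-h$.

The recursion has $O(\log m)$ depths, and each depth costs $O(R\log m\log\log m)$. ◀

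The $2m$-view of level $m$ is computed directly in $O(m)$ operations. Advancing by $m$ levels yields the whole ladder and the $m$-view of level $0$. This view contains $A(o)$, since $-m\le\ell_0<m$. We thus obtain the error and cost of any ladder in $O(\mu m)$ operations. By Lemma 6, the same number of operations decides whether a given price is smaller than $c^*$.

## 4 Deterministic Strategies

Lemma 5 shows that ladders suffice to minimize $E+cC$. They need not suffice under the constraint $E\le\tau$ when randomization is forbidden, because the best deterministic strategy may minimize $E+cC$ for no price $c$.

In the running example, let

$$\mathcal R=\{0,\dots,30\}\times\{0,\dots,90\},\qquad q=(1,89).$$

Consider the strategy that continues exactly on $\mathcal R\setminus\{q\}$. Its eight points around $q$ are all reachable and continuing. In particular, it continues at $(0,90)$, stops at $(1,89)$ and continues at $(2,88)$. These three points are consecutive on one level, so no ladder agrees with the strategy on its reachable points.

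We prove in Appendix A that this strategy is the unique deterministic optimum when $\tau$ equals or slightly exceeds its error. This establishes Theorem 2.

The reason is that 90 paths lead to $q$, so stopping there saves many questions. The threshold allows this stop, but it does not also allow us to cut the single path that passes above $q$. Stopping only at points closer to the corner $(0,90)$ saves less.

Consequently, the algorithm `ladder` of [7, 11], which finds the best ladder, does not always find the best deterministic strategy.

## 5 Randomized Strategies

### 5.1 Searching for the Price

A *target* is a number $g$ that we can access only through *queries* of the form "is $c<g$?". An open interval $I=(\alpha,\beta)\subseteq(0,1)$ *brackets* $g$ if $\alpha<g\le\beta$.

To *cut $I$ at $c$ using $g$* means the following. If $c\notin I$, we do nothing. Otherwise we query $c$, and replace $I$ with whichever of $(\alpha,c)$ and $(c,\beta)$ brackets $g$.

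We say that $I$ *settles* level $t$ if no point of levels $t,\dots,m-1$ has its critical price in $I$. In that case $\bar\Lambda_\beta$ and all the ladders $\Lambda_c$ with $\alpha\le c<\beta$ agree on levels $t,\dots,m$. They therefore have the same views of level $t$, which we call the views *for $I$*. These are also the views for every subinterval of $I$. Every interval settles level $m$.

Our aim is to find an interval that brackets $c^*$ and settles level $0$. Cutting at each of the $2m$ boundary decisions would achieve this, but it would take too many queries to $c^*$.

Instead, we treat a block of levels in pieces, and solve each piece recursively for a *substitute target*: the median of the block's remaining critical prices. Queries to the median can be answered inside the block. Two queries to the true target then check the result. If the check succeeds, the piece is done. If it fails, at least half of the block's remaining critical prices are eliminated.

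The median is never computed, but the next lemma lets us query it. The *block* $(t,h)$ consists of levels $t-h,\dots,t-1$.

▶ **Lemma 8.** *Let $I=(\alpha,\beta)$ settle level $t$, and let the $2h$-view of level $t$ for $I$ be given. Let $n$ be the number of points of block $(t,h)$ whose critical price lies in $I$.*

1. *We have $n\le h(h+1)$, and $n$ can be computed in $O(\mu h)$ operations.*
2. *If $n\ge1$, let $g'$ be the $\lceil n/2\rceil$-th smallest of these prices, counted with multiplicity. For $c\in I$, we can decide whether $c<g'$ in $O(\mu h)$ operations.*

**Proof.** By inheritance, all but at most $2d$ points of level $t-d$ have the same label in every $\Lambda_c$ with $c\in I$. Such points have no critical price in $I$. Summing over $d=1,\dots,h$ gives $n\le h(h+1)$.

Let $\Phi(\Lambda)=\sum_{t'=t-h}^{t-1}(u_{t'}-\ell_{t'})$ be the number of continuing points of a ladder $\Lambda$ in the block. The given view is valid for $\Lambda_\alpha$, for $\bar\Lambda_\beta$ and for every $\Lambda_c$ with $c\in I$. So one call to `Advance` computes $\Phi$ for any of them.

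We have $n=\Phi(\Lambda_\alpha)-\Phi(\bar\Lambda_\beta)$. Furthermore, $\Phi(\Lambda_\alpha)-\Phi(\Lambda_c)$ counts the block's critical prices in $(\alpha,c]$. This count is smaller than $\lceil n/2\rceil$ if and only if $c<g'$. ◀

Set

$$L=\lfloor\log_2(m(m+1))\rfloor+1,\qquad k=L^2.$$

Algorithm 1 takes integers $1\le h\le t$, an interval $I$ that brackets $g$ and settles level $t$, and the $2h$-view $\mathcal V$ of level $t$ for $I$. Each call works on its own copy of $I$.

**Algorithm 1:** `Search`$(t,h,\mathcal V,I,g)$

```
 1  if h = 1
 2      for p in {<t-1, l_t>, <t-1, u_t>}
 3          cut I at the solution of B_p(X) = M(p), using g
 4      return I
 5  split h into w = min(k,h) positive parts h_1,...,h_w,
        each at most ceil(h/k)
 6  t' <- t;  W <- V
 7  for i = 1,...,w
 8      repeat
 9          n <- number of points of block (t,h) with critical price in I
10          if n = 0 return I
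11          let g' be the median of Lemma 8 for block (t,h) and I
12          J <- Search(t', h_i, W restricted to radius 2h_i, I, g')
13          cut I at both endpoints of J, using g
14      until I is contained in J
15      W <- Advance W by h_i levels, for the ladder Lambda_alpha,
            where alpha is the left endpoint of I
16      t' <- t' - h_i
17  return I
```

Line 9 and the queries to $g'$ in line 12 are handled by Lemma 8, from the saved view $\mathcal V$. In particular, *the recursive call makes no query to $g$*.

### 5.2 Analysis of the Search

A *round* is an execution of lines 12–13. It *succeeds* if $I\subseteq J$ afterwards, and *fails* otherwise.

▶ **Lemma 9.** *`Search` returns a subinterval of $I$ that brackets $g$ and settles level $t-h$. A call has at most $w$ successful rounds and at most $L$ failed rounds, and it makes at most $2(k+L)$ queries to $g$.*

**Proof.** We use induction on $h$. Cuts always preserve the bracketing of $g$.

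Let $h=1$. Apart from the two points in line 2, all points of level $t-1$ have inherited labels, and hence no critical price in $I$. For each of those two points, $B_p$ has positive slope and $B_p(c)=Q_c(p)$ throughout $I$. So if $\kappa(p)\in I$, it is the solution used in line 3, and the cut removes it.

Let $h\ge2$. We maintain the following invariant: $I$ settles level $t'$, and $W$ is the view of level $t'$ for $I$ with radius $2h-(t-t')$. During iteration $i$, this radius is at least $h+h_i\ge2h_i$. Shrinking $I$ preserves the invariant, as well as the validity of $\mathcal V$. A return in line 10 is correct by the definition of $n$.

Since $g'\in I$, the recursive call meets its preconditions. By induction, it returns an interval $J=(\alpha',\beta')\subseteq I=(\alpha,\beta)$ that settles level $t'-h_i$ and satisfies $\alpha'<g'\le\beta'$. After line 13, the interval $I$ is one of

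$$J,\qquad(\alpha,\alpha'),\qquad(\beta',\beta).$$

In the first case the round succeeds, and lines 15–16 restore the invariant for the next piece. After $w$ successes we have $t'=t-h$, as required.

In the second case, all critical prices left in $I$ are strictly smaller than $g'$. In the third case, they are all strictly larger. Either way, at most $\lfloor n/2\rfloor$ of the block's critical prices remain, even if several of them coincide.

The number $n$ never increases during the call. It starts at no more than $m(m+1)$, and it is positive at the start of every round. So at most $L$ rounds fail in total. Each round makes at most two queries to $g$, and $w\le k$. ◀

▶ **Proposition 10.** *The price $c^*$ can be computed exactly in $O(m\log^7m)$ operations.*

**Proof.** Call `Search` with $t=h=m$, $I=(0,1)$, $g=c^*$ and the $2m$-view of level $m$. Its $O(k)$ queries to $c^*$ cost $O(\mu m)$ each, by Section 3.3. The returned interval brackets $c^*$ and contains no critical price. Since $c^*$ is a critical price, it is the right endpoint.

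It remains to bound the work inside `Search`. We call $h$ the *height* of a call, and we say that the call is *internal* if $h\ge2$. To each internal call we charge:

- its own instructions;
- the answers to the queries made by its children;
- the constant work of each child of height one.

By Lemma 9, the call has $O(k)$ children, and each makes $O(k)$ queries. By Lemma 8 and Proposition 7, its charge is $O(k^2\mu h)$.

Next we bound the heights of the internal children of a call. If $h\le k$, there are none. If $h>k$, the successful rounds have total height at most $h$, and the failed rounds have total height at most $L\lceil h/k\rceil\le2Lh/k$. The sum is at most $(1+2/L)h$.

A call at recursion depth $d$ has height at most $\lceil m/k^d\rceil$. Internal calls therefore occur only at depths $d<\log_km\le L$. At each such depth, their total height is at most $(1+2/L)^Lm\le8m$. The total charge is

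$$O\bigl(k^2\mu\,m\log_km\bigr)=O\Bigl(\log^4m\cdot\log^2m\log\log m\cdot m\cdot\frac{\log m}{\log\log m}\Bigr)=O(m\log^7m).\qquad◀$$

### 5.3 From the Price to the Strategy

**Proof of Theorem 1.** Infeasible and trivial instances were handled in Section 2.2. Otherwise, compute $c^*$ by Proposition 10, and compute the ladders $\Lambda_{c^*}$ and $\bar\Lambda_{c^*}$ by Proposition 7.

These two ladders differ exactly at the points $p_1,\dots,p_\nu$ with critical price $c^*$. Lemma 5 gives $\nu\le2m$, so we can list the points in $O(m)$ operations.

For $0\le j\le\nu$, let $\Lambda^{(j)}$ be obtained from $\Lambda_{c^*}$ by relabeling $p_1,\dots,p_j$ with `Cont`. Each $\Lambda^{(j)}$ is $c^*$-optimal, and hence a ladder by Lemma 5. Its sequences can be built in $O(m)$ operations, and its error $E_j$ can be computed in $O(\mu m)$ operations.

By Lemma 6, $E_0>\tau\ge E_\nu$. Binary search thus finds, with $O(\log m)$ evaluations, an index $j$ such that $E_{j-1}>\tau\ge E_j$. We return $\Lambda^{(j)}$, modified by setting

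$$P_{stop}(p_j)=\frac{\tau-E_j}{E_{j-1}-E_j}\in[0,1).$$

A walk visits $p_j$ at most once, so the error is an affine function of $P_{stop}(p_j)$. The returned strategy therefore has error exactly $\tau$. It meets the equality conditions of Lemma 4, so its cost $C^*$ satisfies $\tau+c^*C^*=F_{c^*}(o)$.

Any feasible strategy, with error $E$ and cost $C$, satisfies

$$\tau+c^*C\ \ge\ E+c^*C\ \ge\ F_{c^*}(o)\ =\ \tau+c^*C^*. \tag{5}$$

Since $c^*>0$, we conclude that $C\ge C^*$. The running time is dominated by Proposition 10. The bit complexity is established in Appendix A. ◀

The same argument determines the shape of all the other optimal strategies.

▶ **Proposition 11.** *Let $\sigma$ be an optimal probabilistic strategy of a nontrivial instance. Turn each probabilistic point of $\sigma$ into a terminating or a continuing point, arbitrarily. The result agrees with a ladder on all points reachable under $\sigma$.*

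**Proof.** For $\sigma$, both inequalities in (5) are equalities. By Lemma 4, at reachable points $\sigma$ only takes actions that a $c^*$-optimal labeling may take. We can therefore extend the rounded choices to a $c^*$-optimal labeling, and Lemma 5 applies. ◀

## 6 Conclusion and Related Work

We have reduced the number of arithmetic operations needed for an optimal probabilistic strategy from $O(m^4)$ to $O(m\log^7m)$. This is within a polylogarithmic factor of the time needed to write down the two staircases. The logarithmic factor is large, and we claim no practical gain for small budgets. We have also shown that ladders capture the probabilistic optimum but not always the deterministic one.

The model and its linear program are due to Parameswaran et al. [11], who later studied richer settings [12]. The closest work is that of Groz et al. [7]. The existence of an optimum with a single probabilistic point is their Proposition 5.1, and the pruning to a rectangle used in Appendix A is also theirs. Linear programming remains the tool for related problems, such as the early stopping of ensemble classifiers studied by Kalman and Moscovich [8].

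Sequential tests go back to Wald [14]. Backward induction and the two-threshold form of Bayes tests are classical [2]. So is the combination of a Lagrange multiplier with limited randomization to meet one constraint [3]. Ahmad et al. [1] price American options on a binomial lattice with $T$ steps in $O(T\log^2T)$ time, using convolutions away from the exercise boundary and recursion near it. Proposition 7 follows their approach. Their problem has no constraint, and hence no multiplier to find.

The idea of running an algorithm on an unknown parameter, and resolving its comparisons by queries, is Megiddo's [9]. The standard ways to save queries rely on a parallel version of that algorithm [5, 10]. Frederickson and Zhou [6] instead make successive queries cheaper, in the setting of path and tree partitioning. Our search uses the monotonicity of the continuing set in the price, which lets each block rank its own critical prices and answer the queries of its sub-blocks. We have not seen this recursion on substitute medians elsewhere.

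Two questions remain open. The first is whether the logarithmic factor can be brought close to that of a single evaluation. The second is the complexity of finding an optimal deterministic strategy. By Theorem 2, even the $O(2^{2m})$ ladder enumeration of [7] does not solve that problem in general.

## Appendix A

### An Optimal Strategy with a Hole

**Proof of Theorem 2.** Recall that $\rho(x,y)=2^{y-3x}$, $\mathcal R=\{0,\dots,30\}\times\{0,\dots,90\}$ and $q=(1,89)$. Let $\omega=(30,90)$. For $Z\subseteq\mathcal R$, let $\sigma_Z$ be the strategy that continues exactly on $\mathcal R\setminus Z$.

*Step 1: reduction to the rectangle.* Within the budget, every point with $x\ge31$ is rejecting and every point with $y\ge91$ is accepting. The successors of such a point stay in the same region, so $r=0$ outside $\mathcal R$. By (2), continuing at a reachable point outside $\mathcal R$ adds cost without reducing the error. It is therefore enough to compare the strategies $\sigma_Z$.

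*Step 2: the threshold.* Let $\Delta(Z)=E(\sigma_Z)-E(\sigma_\emptyset)$. By (2),

$$\Delta(Z)=\sum_{p\in\mathcal R}r(p)\cdot\#\{\text{paths from $o$ to $p$ that meet $Z$}\}, \tag{6}$$

where a path includes its endpoints.

We have $r(p)>0$ only if $\rho(p^-)<1<\rho(p^+)$, that is, only if $y-3x\in\{0,1,2\}$. At these points,

$$r(p)=S_0(p^-)-S_1(p^-)=S_0(p)\,\frac{8-\rho(p)}{15}.$$

The only such points in rows 89 and 90 are $(29,89)$ and $\omega$. Put $D=r(\omega)>0$. Since $S_0(\omega)=\frac{56}{225}S_0(29,89)$, we get $r(29,89)=\frac{225}{98}D$.

There are 90 paths from $o$ to $q$, then 30 paths from $q$ to $\omega$ and one from $q$ to $(29,89)$. Hence

$$\Delta(\{q\})=90\Bigl(30+\frac{225}{98}\Bigr)D<2907\,D.$$

Fix any $\tau$ with $E(\sigma_{\{q\}})\le\tau<E(\sigma_{\{q\}})+D$. Then $\sigma_{\{q\}}$ is feasible, and every feasible $\sigma_Z$ satisfies $\Delta(Z)<2908\,D$.

*Step 3: only ten points can belong to $Z$.* The number of paths from $o$ to $\omega$ through $(x,y)$ is

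$$N(x,y)=\binom{x+y}{x}\binom{120-x-y}{30-x}.$$

By (6), if $\sigma_Z$ is feasible, then $N(p)<2908$ for all $p\in Z$.

We have $N(x,y)=N(30-x,90-y)$. For fixed $x$, the function $N$ is a product of positive affine functions of $y$. It is thus log-concave in $y$, and its minimum on a vertical segment is attained at an endpoint. This gives the following bounds.

- For $2\le x\le28$, we have $N(x,y)\ge\min\{\binom{90+x}{x},\binom{120-x}{30-x}\}\ge\binom{92}{2}=4186$.
- For $x=1$ and $y\le88$, we have $N(x,y)\ge\min\{\binom{119}{29},\,89\binom{31}{2}\}=41385$.
- For $x=0$ and $y\le87$, we have $N(x,y)\ge\binom{33}{3}=5456$.

Columns 29 and 30 follow by symmetry. Therefore $Z\subseteq\{q\}\cup U\cup U'$, where

$$U=\{(0,88),(0,89),(0,90),(1,90)\},$$
$$U'=\{(29,0),(29,1),(30,0),(30,1),(30,2)\}.$$

Every point of $U\cup U'$ lies on a path from $o$ to $\omega$ that avoids $q$. If $Z$ contains both $q$ and such a point, then (6) gives $\Delta(Z)\ge\Delta(\{q\})+D$, which is infeasible. So either $Z=\{q\}$ or $Z\subseteq U\cup U'$.

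*Step 4: comparing the costs.* The *saving* $C(\sigma_\emptyset)-C(\sigma_Z)$ is the expected number of questions that $\sigma_\emptyset$ asks from its first visit to $Z$ onward. It does not decrease when $Z$ grows. Let $f=14/15$.

Given $V=1$, the walk visits $q$ with probability $90f^{89}/15$, and at least two more questions follow. Since $s=1/2$, the saving of $\{q\}$ is at least $6f^{89}$.

Now consider $Z=U\cup U'$. A first visit to this set occurs at $(0,88)$, at $(1,90)$, or in $U'$. Given $V=1$, the first two cases are bounded as follows.

- The point $(0,88)$ is visited with probability $f^{88}$. Three positive answers then end the walk, so at most $3/f$ questions follow on average.
- The point $(1,90)$ is visited with probability $91f^{90}/15$, and at most $1/f$ questions follow on average.

Together, these two cases contribute at most

$$\frac12\Bigl(\frac3{f^2}+\frac{91}{15}\Bigr)f^{89}<4.8f^{89}.$$

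The remaining cases are the 92 paths to $(0,88)$ or $(1,90)$ given $V=0$, and the $1+30+1+31+496=559$ paths to $U'$ given either value of $V$. Each of these paths has conditional probability at most $(8/15)^{29}<1.22\cdot10^{-8}$, and saves at most 121 questions. Their total contribution is less than

$$121\cdot651\cdot1.22\cdot10^{-8}<10^{-3}<0.5f^{89},$$

where the last inequality uses $f^{89}>0.002$.

Thus every $Z\subseteq U\cup U'$ saves less than $5.3f^{89}$, while $\{q\}$ saves at least $6f^{89}$. The strategy $\sigma_{\{q\}}$ is the unique optimal deterministic strategy, up to unreachable points. As observed in Section 4, it is not a ladder strategy. ◀

### Bit Complexity

**End of the proof of Theorem 1.** Suppose that $s,e_0,e_1,\tau$ have numerators and denominators of at most $b$ bits.

Every form used by the algorithm depends only on values $S_i\langle t,y\rangle$ with $0\le t\le m$ and $|y|\le4m$. These values are products of $s$ or $1-s$ with powers of $e_0,1-e_0,e_1,1-e_1$, whose exponents are $O(m)$ in absolute value. They have a common denominator $G$ of $O(mb)$ bits, and their numerators over $G$ also have $O(mb)$ bits.

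Each coefficient of a form, or of a polynomial $B_p$, is a sum of $2^{O(m)}$ such values, counted with multiplicity. After scaling by $G$, it is a nonnegative integer of $O(mb)$ bits.

Every price that we use is $0$, $1$, or the solution of an equation $B_p(X)=M(p)$. It is therefore a quotient of two integers of $O(mb)$ bits. Prices only select labels and never enter the coefficients of forms, so their sizes do not accumulate. The final stopping probability has $O(mb)$ bits as well.

Integers of $n$ bits can be multiplied with $O(n\log n\log\log n)$ bit operations [13]. Each scalar operation thus costs $mb\cdot\mathrm{polylog}(mb)$ bit operations. For the convolutions in (4), we pack each coefficient sequence into one integer, using $O(mb)$ bits per coefficient. A convolution of length $O(R)$ then costs $Rmb\cdot\mathrm{polylog}(mb)$ bit operations.

The operation counts of Sections 3 and 5 are therefore multiplied by at most $mb\cdot\mathrm{polylog}(mb)$. The total is $m^2b\cdot\mathrm{polylog}(mb)$ bit operations. ◀
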